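# Limit distribution and efficiency in partially linear additive Cox models under non-strict shape restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Liu and Qin (2024) studied the shape-restricted maximum partial likelihood estimator (SMPLE) in a partially linear additive Cox model. Their efficiency theorem for the linear covariate effect requires each monotone component to have slope bounded away from zero, and each convex or concave component to be strongly so. We derive the root-$n$ limit distribution of the SMPLE for arbitrary monotone, convex and concave components. Jumps, kinks and infinitely many constant or affine pieces are allowed, and no bound is imposed on the estimator. The SMPLE is efficient if and only if the least favourable direction is constant, respectively affine, on each such piece. Otherwise some contrast has limiting variance strictly below the information bound, and the limit can be biased and non-normal. We require the design to have finite $\nu$-variation for some $\nu<2$, and we show that root-$n$ consistency can fail for every $\nu>2$. Without this requirement we obtain the earlier theorem under weaker smoothness. Finally, a one-step correction restores efficiency for all true components.

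**Keywords:** Shape restriction; Right-censored data; Additive model; Boundary parameter; Semiparametric efficiency.

## 1 Introduction

Subject knowledge often gives the shape of a covariate effect, but it seldom says that the shape is strict. An exposure may be harmless below a threshold, a dose effect may reach a plateau, and an effect modelled as convex may be linear. Inference under shape restrictions should cover these cases.

Let $T$ be a survival time with covariates $X\in\mathbb R^d$ and $Z=(Z_1,\dots,Z_p)\in[0,1]^p$. We consider the partially linear additive Cox model
$$
\lambda_T(t\mid x,z)=\lambda(t)\exp\{\beta^\top x+g(z)\},\qquad g(z)=\sum_{j=1}^p g_j(z_j),\tag{1}
$$
where each $g_j$ is known to be increasing, decreasing, convex or concave. Huang (1999) computed the information bound for $\beta$ and attained it with splines. Deng et al. (2023), following Chen and Samworth (2016), gave an algorithm for the shape-restricted maximum partial likelihood estimator (SMPLE), which needs no tuning.

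Our starting point is Theorem 3 of Lang, Liu and Qin (2024), which states that the SMPLE of $\beta$ is asymptotically normal and efficient. It assumes that monotone components have Lipschitz inverses and that the others are strongly convex or strongly concave. Such conditions also appear in Huang (2002), Cheng (2009) and Kuchibhotla, Patra and Sen (2023); the last paper examines a piecewise affine link by simulation. They exclude a covariate with no effect. They also exclude the three functions $-2z$, $-|z|^3/2$ and $2|z|$ in the simulations of Lang et al.

Flat pieces are better understood in simpler problems. Carolan and Dykstra (1999) and Chen and Wellner (2016) found pointwise limits for univariate monotone and convex estimators. Jankowski (2014) showed that finitely many flat pieces add a non-Gaussian term to the limit of linear functionals of the Grenander estimator, which is the closest precedent for our results. In parametric models, a boundary parameter leads to the projection of a Gaussian vector on a tangent cone (Self and Liang, 1987; Geyer, 1994). In model (1) that cone is infinite-dimensional, white noise has no square integrable projection on it, and the components interact.

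This paper makes two main contributions. The first is the limit distribution of the SMPLE of $\beta$, and of the partial likelihood ratio, at every $g$ in the model (Theorem 1), with a necessary and sufficient condition for efficiency (Theorem 2). These results use a regularity condition on the design, whose exponent is sharp (Theorem 3). When the shapes are strict in the sense of Lang et al., that condition can be dropped, and Theorem 4 contains their theorem. The second contribution is a corrected estimator that is efficient whether or not the shapes are strict, together with a consistent variance estimator (Theorem 5).

Section 2 describes the data and the estimator. Section 3 gives the bounds and rates that we need. Section 4 contains the limit theory and the corrected estimator, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Data and model assumptions

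Let $C$ be a censoring time, $Y=\min(T,C)$, $\Delta=\mathbf 1(T\le C)$ and $U=(X,Z)$. We observe $n$ independent copies of $(U,Y,\Delta)$, with law $P$ and empirical measure $P_n$. True parameters carry the subscript $0$, and $\Lambda_0$ is the cumulative baseline hazard.

Let $\mathcal G$ be the convex cone of additive functions whose components $g_j:[0,1]\to\mathbb R$ have the prescribed shapes. A monotone component has *order* $\gamma_j=1$, and a convex or concave one has order $\gamma_j=2$. Put $\sigma_j=1$ for increasing or convex components and $\sigma_j=-1$ otherwise.

A function of $z_j$ is *flat* on an interval if it is constant there ($\gamma_j=1$) or affine there ($\gamma_j=2$). The *flat intervals* of $g_{0,j}$ are the maximal open subintervals of $(0,1)$ on which it is flat.

### 2.2 SMPLE

For $\eta=(\beta,g)$ write $R_\eta(U)=\beta^\top X+g(Z)$, $R_0=R_{\eta_0}$ and $S_n(t,\eta)=P_n\{\mathbf 1(Y\ge t)e^{R_\eta}\}$. The scaled log partial likelihood and the Breslow estimator are
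$$
L_n(\eta)=\frac1n\sum_i\Delta_i\big[R_\eta(U_i)-\log\{nS_n(Y_i,\eta)\}\big],\qquad
\hat\Lambda(t;\eta)=\frac1n\sum_i\frac{\Delta_i\mathbf 1(Y_i\le t)}{S_n(Y_i,\eta)}.
$$

The supremum of $L_n$ need not be attained. Suppose that $g_j$ is increasing and that the subject with the smallest $Z_j$ survives the study. Then lowering $g_j$ at that point always increases $L_n$. We therefore call $(\hat\beta,\hat g)$ an *SMPLE* if
$$
L_n(\hat\beta,\hat g)\ge\sup_{\mathbb R^d\times\mathcal G}L_n-o_p(n^{-1}).
$$
This includes exact maximizers whenever they exist.

As a function $\Phi$ of the vector $(R_\eta(U_i))_{i\le n}$, $nL_n$ is concave. Its gradient is Lipschitz and consists of the residuals $\Delta_i-e^{R_\eta(U_i)}\hat\Lambda(Y_i;\eta)$. Such a function satisfies
$$
\Phi\{(x+y)/2\}-\{\Phi(x)+\Phi(y)\}/2\ge c_n|\nabla\Phi(x)-\nabla\Phi(y)|^2
$$
for some $c_n>0$. Hence, for fixed $\beta$, the residuals have the same limits $r_i(\beta)$ along every maximizing sequence in $\mathcal G$.

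The local profile likelihood
$$
\ell_n(b)=n\sup_{g\in\mathcal G}L_n(\beta_0+b/\sqrt n,\,g)
$$
is concave. For bounded $X$ it is a supremum of functions whose Hessians are bounded uniformly in $n$. So its gradient
$$
\Psi_n(b)=n^{-1/2}\sum_iX_i\,r_i(\beta_0+b/\sqrt n)
$$
is Lipschitz uniformly in $n$. In particular $\hat b_n=\sqrt n(\hat\beta-\beta_0)$ satisfies $\Psi_n(\hat b_n)=o_p(1)$. The partial likelihood ratio statistic is $\mathrm{LR}_n=2\{\sup_b\ell_n(b)-\ell_n(0)\}$.

## 3 Rate of convergence

We scale the study period to $[0,1]$ and treat time as an extra coordinate $z_0$. Let $Q$ be the measure $Q(\cdot)=P\{(Y,U)\in\cdot\,,\Delta=1\}$. The norm and inner product of $L_2(Q)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\Pi_j$ is conditional expectation given $z_j$ under $Q$, $0\le j\le p$.

**Assumption 1.** $Y\le1$; $T$ and $C$ are independent given $U$; $\Lambda_0(1)<\infty$; and $P(C\ge1\mid U)$ is bounded away from zero.

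**Assumption 2.** $X$ is bounded, and (1) holds with $g_0\in\mathcal G$. In particular $g_0$ is bounded.

**Assumption 3.** Under $Q$, $(Y,Z)$ has a density on $[0,1]^{p+1}$ that is bounded above and away from zero.

These are contained in Assumptions 1, 2 and 4 of Lang et al. (2024). The example in Section 2.2 shows that fitted components need not be uniformly consistent. We therefore do not use their Proposition 1, and we prove the following instead.

**Proposition 1.** *Let Assumptions 1–3 hold, fix $B<\infty$, and let $\beta=\beta_0+b/\sqrt n$.*

*(i) For each $\epsilon>0$ there is $A<\infty$ such that, for large $n$, the following holds with probability at least $1-\epsilon$. For every $|b|\le B$, the supremum of $L_n(\beta,\cdot)$ over $\mathcal G$ is attained at a pointwise limit $\hat g$ of members of $\mathcal G$. Its components satisfy $\hat g_j:[0,1]\to[-\infty,A]$ and $\hat g_j\ge-A$ on $[1/4,3/4]$.*

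*(ii) After suitable constants are added to the components, $\|\min(|\hat g_j-g_{0,j}|,1)\|=O_p(n^{-1/3})$ uniformly in $|b|\le B$.*

## 4 Limit distribution and efficiency

Let $h=\sum_{j=0}^ph_j(z_j)$ be the $L_2(Q)$ projection of $X$ on the additive functions of $(z_0,\dots,z_p)$, which form a closed space by Assumption 3. Put
$$
M(t)=\Delta\mathbf 1(Y\le t)-e^{R_0}\Lambda_0(t\wedge Y).
$$
By Theorem 3.1 of Huang (1999), the efficient score for $\beta$ is $\int(X-h)\,dM$ and the information is $I=Q\{(X-h)^{\otimes2}\}$. We assume throughout that $I$ is non-singular.

Let $q_j$ and $q_{jk}$ be the marginal densities of $z_j$ and $(z_j,z_k)$ under $Q$, and put
$$
m_j=\Pi_jX,\qquad \kappa_{jk}(s,t)=\frac{q_{jk}(s,t)}{q_j(s)q_k(t)},\qquad 0\le j\ne k\le p.
$$
The $\nu$-variation of a function $\phi$ is the supremum of $\{\sum_i|\phi(t_{i+1})-\phi(t_i)|^\nu\}^{1/\nu}$ over partitions of $[0,1]$.

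**Assumption 4.** For some $\nu\in[1,2)$, the functions $m_j$ and $\kappa_{jk}(s,\cdot)$ have finite $\nu$-variation, uniformly in $s$.

Functions of bounded variation qualify, as do Hölder functions of order above $1/2$. Suppose that $(X,Z)$ has a bounded density with respect to $\mu(dx)\,dz$, with $\mu$ finite. Suppose also that this density and $P(C\ge t\mid x,z)$ have uniformly bounded $\nu$-variation in each of $z_1,\dots,z_p$. Then Assumption 4 holds for every $g_0$ and $\lambda_0$ allowed by Assumptions 1–3, because each $g_{0,j}$ has bounded variation and $\lambda_0$ cancels from $m_0$ and $\kappa_{0k}$.

The normal equations $h_j=m_j-\sum_{k\neq j}\Pi_jh_k$ show that each $h_j$ has a version of finite $\nu$-variation. We use this version.

We now describe the limit. Let $W^\circ$ be the isonormal Gaussian process on $L_2(Q)$, and set
$$
W(\phi)=W^\circ(\phi-\Pi_0\phi),\qquad w_j(s)=W(\mathbf 1\{z_j\le s\}),\qquad \Gamma=W(X-h)\sim N(0,I).
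$$
Let $\omega(l)=l^{1/2}\{4+\log(1/l)\}^2$. Let $\mathcal B$ be the set of functions on $[0,1]$ that vanish at $0$ and have modulus of continuity $O(\omega)$. For $b\in\mathbb R^d$ and $V=(V_0,\dots,V_p)\in\mathcal B^{p+1}$ define
$$
\begin{aligned}
v_j(s)&=b^\top m_j(s)+\sum_{k\ne j}\int\kappa_{jk}(s,t)\,dV_k(t),\\
D_j(s)&=w_j(s)-V_j(s)-\int_0^sv_jq_j .
\end{aligned}\tag{2}
$$
The Stieltjes integrals exist by Young (1936). For $j\ge1$ put
$$
H_j=\sigma_jD_j\quad(\gamma_j=1),\qquad H_j(s)=-\sigma_j\int_0^sD_j\quad(\gamma_j=2).\tag{3}
$$
We say that $V$ *solves the limit system at $b$* if the following hold.

- **(L1)** $D_0\equiv0$, and $V_j(1)=0$ for $j\ge1$.
- **(L2)** For $j\ge1$, $H_j\ge0$, and $D_j=H_j=0$ outside the flat intervals of $g_{0,j}$.
- **(L3)** On each flat interval of $g_{0,j}$, $dV_j=u_jq_j\,ds$. Here $u_j$ has the shape prescribed for $g_j$ and is flat on every subinterval where $H_j>0$.

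The function $V_j$ is the limit of the integrated estimation error in coordinate $j$. The function $D_j$ is the limit of the cumulative residuals. Given a solution, put
$$
\Psi(b)=\Gamma-Ib+\sum_{j=1}^p\int h_j\,dD_j .\tag{4}
$$

**Theorem 1.** *Let Assumptions 1–4 hold. Almost surely, the limit system has a unique solution at every $b$, and $\Psi$ has a unique zero $\hat b$. For every SMPLE,*
$$
\big(\sqrt n(\hat\beta-\beta_0),\ \mathrm{LR}_n\big)\ \xrightarrow{d}\ \Big(\hat b,\ 2\int_0^1\hat b^\top\Psi(t\hat b)\,dt\Big).
$$

Thus the SMPLE is root-$n$ consistent at every $g_0\in\mathcal G$. The next theorem determines when it is efficient.

**Theorem 2.** *Let Assumptions 1–4 hold.*

*(i) For every $a\in\mathbb R^d$, $\operatorname{var}(a^\top\hat b)\le a^\top I^{-1}a$. Equality holds if and only if, for all $j\ge1$, $a^\top I^{-1}h_j$ agrees almost everywhere with a flat function on each flat interval of $g_{0,j}$. In that case $a^\top\hat b=a^\top I^{-1}\Gamma$.*

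*(ii) $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,I^{-1})$ if and only if*
$$
h_j\ \text{is a.e. flat on each flat interval of}\ g_{0,j},\qquad j=1,\dots,p.\tag{E}
$$
*Under (E),*
$$
\sqrt n(\hat\beta-\beta_0)=I^{-1}\sqrt n\,P_n\!\int(X-h)\,dM+o_p(1),\qquad \mathrm{LR}_n\xrightarrow{d}\chi^2_d.\tag{5}
$$

*(iii) Let $d=1$. Suppose that (E) fails and that each $h_j$ has the shape prescribed for $g_j$ on each flat interval. Then $\hat b\le\Gamma/I$, $\mathbb E\hat b<0$, and $\hat b$ is not normal.*

Condition (E) is vacuous when the components are strictly monotone, strictly convex or strictly concave. No lower bound on slope or curvature is needed.

**Remark 1.** Condition (E) can fail in an ordinary Cox model. Let $d=p=1$, $\beta_0=0$, $\lambda_0=1$ and $C=1$, and let $Z$ be uniform. Let $X=Z^2+\xi$, where $\xi$ is an independent random sign, so that $h_1(z)=z^2$. If $g_0$ is linear and is fitted as convex, then part (iii) applies. The same is true if $g_0=0$ and is fitted as increasing.

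An $\alpha$-Hölder function has finite $1/\alpha$-variation. The next result therefore shows that no $\nu>2$ can be allowed in Assumption 4.

**Theorem 3.** *For every $\alpha\in(0,1/2)$ there is a model with $d=p=1$ that satisfies Assumptions 1–3 and $I>0$, in which $\kappa_{01}$ and $m_0$ are Lipschitz, $m_1$ is $\alpha$-Hölder, and $\sqrt n(\hat\beta-\beta_0)$ is not bounded in probability.*

Under quantitatively strict shapes, Assumption 4 can be replaced by a condition on $h$ alone.

**Theorem 4.** *Let Assumptions 1–3 hold. Put $\alpha_0=1$ if some component is monotone and $\alpha_0=1/2$ otherwise. Suppose that, for some $c>0$ and each $j\ge1$:*

*(a) if $\gamma_j=1$, then $\sigma_jg_{0,j}(s)-cs$ is increasing and $h_j$ is Hölder of some order above $1/2$;*

*(b) if $\gamma_j=2$, then $\sigma_jg_{0,j}(s)-cs^2$ is convex and $h_j$ is Hölder of some order above $\alpha_0$.*

*Then (5) holds.*

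Theorem 3 of Lang et al. (2024) is the assertion about $\hat\beta$ in the special case where $h_j$ in (a) is Lipschitz.

### 4.1 A corrected estimator and inference on $\beta$

In practice one does not know whether (E) holds. The last term of (4) can be removed by a one-step correction (Bickel et al., 1993). Lee (2024) observed, in a similar spirit, that tests of $C(\alpha)$ type keep their limits when shape constraints bind.

Split $[0,1]$ into $\lceil n^{2/5}\rceil$ equal bins. Among the uncensored subjects, regress $X$ by least squares on the bin indicators of $Y,Z_1,\dots,Z_p$. Call the fit $\hat h=\sum_{j=0}^p\hat h_j$, and define
$$
\hat I=P_n\big[\Delta\{X-\hat h(Y,Z)\}^{\otimes2}\big],\qquad
\tilde\beta=\hat\beta-\hat I^{-1}\frac1n\sum_{i=1}^nr_i(\hat\beta)\sum_{j=1}^p\hat h_j(Z_{ij}).
$$

**Theorem 5.** *Under the conditions of Theorem 1 or of Theorem 4, $\hat I\to I$ in probability and*
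$$
\sqrt n(\tilde\beta-\beta_0)=I^{-1}\sqrt n\,P_n\!\int(X-h)\,dM+o_p(1)\ \xrightarrow{d}\ N(0,I^{-1}).
$$

Hence $\{\beta:n(\tilde\beta-\beta)^\top\hat I(\tilde\beta-\beta)\le\chi^2_{d,1-\alpha}\}$ has asymptotic coverage $1-\alpha$, whether or not (E) holds.

## 5 Concluding remarks

For regular designs, strictness of the shape restrictions is not needed for root-$n$ consistency of the SMPLE. It matters for efficiency only through condition (E). When (E) fails, the limit may be biased and non-normal, so estimating its variance does not justify a Wald interval. The corrected estimator avoids this difficulty.

Our results are pointwise in the true parameter. We have not treated the borderline case $\nu=2$, unbounded covariates, or components that are constrained to be both monotone and convex.

## Appendix: Proofs

We write $K$ and $c$ for positive constants that do not depend on $n$ or on $|b|\le B$. Stochastic bounds are uniform in $|b|\le B$, in outer probability where necessary. Put $\psi(x)=e^x-1-x$ and $\delta_n=n^{-1/3}$.

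A *failure* is a subject with $\Delta=1$, and a *survivor* is one with $Y=1$. Given $U$, both events have probability bounded away from zero. Hence $Z$ has a density bounded above and away from zero. By reflecting coordinates, we may assume that no component is decreasing.

### A.1 Proof of Proposition 1(i)

**Lemma 1.** *Divide $[0,1]^p$ into $N^p$ equal cubes, where $N\ge60p$. Let $g\in\mathcal G$, $a\in\mathbb R$ and $L>0$. Suppose that every cube contains a point where $g\le a+L$ and a point where $g\ge a-L$. Then each $g_j$ oscillates by at most $28L$ on $[1/N,1-1/N]$.*

*Proof.* Let $O$ be the largest of these oscillations. Each $g_k$ has variation at most $2O$ on this interval, so it oscillates by at most $2O/(N-2)$ on some cell. Fix such cells for all $k\ne j$ and put $L'=L+2pO/(N-2)$. After a constant is subtracted from $g_j$, every cell of coordinate $j$ contains a point where $g_j\le L'$ and a point where $g_j\ge-L'$.

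If $g_j$ is monotone, then $|g_j|\le L'$ off the two end cells. If $g_j$ is convex, then $g_j\le L'$ there. For a lower bound at $s$, move towards the centre. Choose a point two cells away where $g_j\ge-L'$, and a point four cells away where $g_j\le L'$. Convexity gives $g_j(s)\ge-7L'$. The concave case is symmetric. Thus $O\le14L'$, which gives $O\le28L$. ∎

Let $\mathcal G_n$ consist of the $g\in\mathcal G$ with all $g_j(1/2)=0$ and $L_n(\beta_0,g)\ge L_n(\eta_0)-n^{-1/4}$. We have $|L_n(\beta,g)-L_n(\beta_0,g)|\le K/\sqrt n$ for all $g$, so maximizing sequences may be taken in $\mathcal G_n$. Steps 1 and 2 hold uniformly over $\mathcal G_n$, with probability tending to one.

*Step 1: a crude bound.* Let $a$ be the maximum of $g$ over the survivors. Failure $i$ contributes at least $\{a-g(Z_i)-K\}_+$ to $-nL_n(\beta_0,g)$, and $-nL_n(\beta_0,g)\le Kn\log n$.

Take $N_n=\lceil\log^2n\rceil$. Each cube of side $1/N_n$ contains a survivor and at least $cnN_n^{-p}$ failures. Lemma 1 therefore applies with $L=KN_n^p\log n$. So the variation of $g_j$ on $[1/N_n,1-1/N_n]$ is at most a power of $\log n$.

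*Step 2: a constant bound in the interior.* Call a subject *retained* if $Z_i\in A_0=[1/N_n,1-1/N_n]^p$. Put $f=g-g_0$. For a retained failure $i$, let $E_i$ be the average over the retained subjects at risk at $Y_i$, with weights proportional to $e^{R_0}$. Define
$$
\theta_i=\log\frac{\sum_{k:\,Y_k\ge Y_i}e^{R_0(U_k)+f(Z_k)}}{\sum_{k\text{ retained}:\,Y_k\ge Y_i}e^{R_0(U_k)}}-E_if\ \ge\ \log\{1+E_i\psi(f-E_if)\}\ \ge0.\tag{6}
$$

There are $O_p(n/N_n)$ other subjects. Each of their own terms in $n\{L_n(\beta_0,g)-L_n(\eta_0)\}$ is at most $\log n+K$. Removing them changes each $\log S_n(Y_i,\eta_0)$ by $O_p(1/N_n)$. Summing over retained failures, we get
$$
\frac1n\sum_i\theta_i\le n^{-1/4}+O_p\Big(\frac{\log n}{N_n}\Big)+\frac1n\sum_i\{f(Z_i)-E_if\}.
$$

The last term is linear in $f$ and vanishes on constants. For $f=\mathbf 1\{z_j\le s\}$ it is $O_p(n^{-1/2})$ uniformly in $s$. Indeed, replacing $E_if$ by its population version costs $O_p(n^{-1/2})$. That version has bounded variation in time, so what remains is a centred empirical mean over a Donsker class. Summation by parts and Step 1 now give $n^{-1}\sum_i\theta_i=o_p(1)$.

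Fix $N\ge60p$. At least $cn$ retained failures occur before time $1/(2N)$, so one of them has $\theta_i=o_p(1)$. Each cube of side $1/N$ contains at least $cn$ retained survivors. By (6), each cube therefore contains a point where $|f-E_if|\le1$. Lemma 1 bounds the $g_j$ in the interior, and hence bounds $E_if$. The definition of $\theta_i$ then bounds the risk sum at $Y_i$. We obtain
$$
|g_j|\le K\ \text{ on }[1/N,1-1/N],\qquad S_n\{t,(\beta,g)\}\le K\ \text{ for }t\ge1/(2N).\tag{7}
$$
It follows that $\hat\Lambda\{1/N;(\beta,g)\}\ge c$. On all of $[0,1]$, concave components are at most $K$ and convex components are at least $-K$.

*Step 3: existence.* Let $z_j^-$ and $z_j^+$ be the extreme values of $Z_j$ among the failures. Call a failure *good* for $j$ if $Y\ge1/N$ and $Z_k\in[1/N,1-1/N]$ for all $k\ne j$.

Given the $Z_j$-values of the failures, they are bad independently, each with probability at most $K_0/N$. Here $K_0$ depends only on Assumption 3. So for every $k$, at least half of the $k$ failures with the largest $Z_j$ are good, except on an event of probability at most $\sum_{k\ge1}2^k(K_0/N)^{k/2}$. Choose $N$ to make this small.

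We also use the linear bounds for a uniform empirical distribution function $G_n$: the ratios $G_n(t)/t$ and, beyond the first observation, $t/G_n(t)$ are uniformly $O_p(1)$ (Shorack and Wellner, 1986, Chapter 10). Together with the order of the extreme spacings, they give the following with probability close to one when $K$ is large.

- The number of failures with $Z_j\ge z_j^+-l$ lies between $(1+nl)/K$ and $K(1+nl)$, for all $l\in[0,z_j^+]$.
- The observation preceding $z_j^+$ is at distance at least $1/(Kn)$ from it.
- The interval $[z_j^+,1]$ has length at most $K/n$ and contains at most $K$ observations.

We assume these properties and their mirror images at $z_j^-$.

Take a maximizing sequence. Replace its components by interpolants of their values at the observations, using right-continuous steps for order 1 and broken lines for order 2. Beyond $z_j^+$, continue increasing components as constants and convex components along their last linear piece. Do the same for convex components below $z_j^-$. This lowers only values at censored subjects, so it does not decrease $L_n$. Normalize again so that $g_j(1/2)=0$.

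The failures at $z_j^\pm$ are good, so (7) gives $g_j(z_j^\pm)\le\log n+K$. For fixed $n$ the sequence is thus bounded above. A subsequence converges pointwise in $[-\infty,\infty)$ to some $\hat g$. This limit attains the supremum and satisfies (7). Each $\hat g_j$ is finite at the failures, and hence on $[z_j^-,z_j^+]$.

A *knot* is a jump (order 1) or a kink (order 2) of $\hat g_j$ in the interior of the interval where it is finite. A shape-preserving perturbation of $\hat g_j$ is again a limit of feasible functions at the observations. Differentiating along such perturbations gives
$$
\sum_ir_i\,\phi(Z_{ij})\le0\quad\text{for every }\phi\text{ with the shape of }g_j.\tag{8}
$$
The sum is zero if $\phi$ is flat on $[0,1]$. If $s$ is a knot, it is also zero for $\phi(z)=\mathbf 1(z\ge s)$ in order 1, and for $\phi(z)=(z-s)_+$ in order 2.

*Step 4: the upper bound.* All subjects have $\Delta_i-r_i\ge0$, and good failures have $\Delta_i-r_i\ge ce^{\hat g_j(Z_{ij})}$. Components without knots are bounded above by (7), as are concave components.

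If $\hat g_j$ is increasing, use equality in (8) at its last knot. At least half of the failures from that knot onwards are good, so $e^{\hat g_j(1)}\le K$.

If $\hat g_j$ is convex, let $s<z_j^+$ be its last knot and take $\phi(z)=(z-s)_+/(z_j^+-s)$. We may assume that $\hat g_j(z_j^+)\ge0$. On the upper half of $[s,z_j^+]$ we have $\phi\ge1/2$ and $\hat g_j\ge\{\hat g_j(z_j^+)-K\}/2$. Equality in (8) gives
$$
c\,e^{\hat g_j(z_j^+)/2}\,\#\{\text{failures with }Z_j\ge(s+z_j^+)/2\}\le\#\{\text{failures with }Z_j>s\}.
$$
By Step 3, $\hat g_j(z_j^+)\le K$, and then $\hat g_j(1)\le K$. The left endpoint is treated in the same way. ∎

### A.2 Linearization and proof of Proposition 1(ii)

For a function $F(t,u)$ put $P_n^1F=P_n\{\Delta F(Y,U)\}$ and $\bar F=\Pi_0F$. Define
$$
\bar F_n(t)=\frac{P_n\{\mathbf 1(Y\ge t)F(t,U)e^{R_0}\}}{S_n(t,\eta_0)},\qquad Q_nF=P_n^1\bar F_n,\qquad W_n(F)=\sqrt n\,P_n\!\int(F-\bar F)\,dM .
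$$

We use Lemma 3.4.2 of van der Vaart and Wellner (1996). For a uniformly bounded class with $L_2$ radius $\delta$ and bracketing integral $J(\delta)$, it bounds the expected supremum of the empirical process by
$$
KJ(\delta)\{1+J(\delta)/(\delta^2\sqrt n)\}.
$$
Suppose that the bracketing entropy is $O(\epsilon^{-a})$ with $a\in\{1/2,1\}$. Summing over dyadic shells gives, uniformly over the class,
$$
|(P_n-P)F|=O_p(1)\,\epsilon_n\big(\|F\|_{L_2(P)}+\epsilon_n\big),\qquad \epsilon_n=n^{-1/(2+a)}.\tag{9}
$$

A *BV class* is obtained by applying a fixed Lipschitz map to finitely many arguments. Each argument is one of the following: a function of one of $z_0,\dots,z_p$ with supremum norm and variation at most $K$; a linear function of $x$ with coefficients at most $K$; or a fixed bounded function of $u$. Such a class has bracketing entropy $O(1/\epsilon)$, by Theorem 2.7.5 of the same book.

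**Lemma 2.** *Uniformly over a BV class,*
$$
|(P_n^1-Q)F|+|(Q_n-Q)F|=O_p(1)\,\delta_n(\|F\|+\delta_n),
$$
$$
\sqrt n(P_n^1-Q_n)F=W_n(F)+O_p(n^{-1/6}).
$$

*Proof.* The maps $F\mapsto\bar F$ and $F\mapsto\int_0^YFe^{R_0}d\Lambda_0$ preserve order and are bounded in $L_2$. So (9) applies to $(P_n^1-Q)F$ and to $n^{-1/2}W_n(F)$. It remains to prove the second assertion.

The functions $\mathbf 1(Y\ge t)F(t,U)e^{R_0}$, indexed by $(t,F)$, form a Donsker class. Hence $\sup_t|\bar F_n-\bar F|=O_p(n^{-1/2})$. With probability tending to one, $\bar F_n-\bar F$ also has variation at most $K$. By (9),
$$
(P_n^1-Q)(\bar F_n-\bar F)=O_p(\delta_n^2).
$$
The time marginal of $Q$ is $\mathbb ES_n(t,\eta_0)\,d\Lambda_0(t)$, so
$$
Q(\bar F_n-\bar F)=P_n\int_0^Y(F-\bar F)e^{R_0}d\Lambda_0+O_p(n^{-1}).
$$
Insert both displays in $(P_n^1-Q_n)F=P_n^1(F-\bar F)-P_n^1(\bar F_n-\bar F)$. ∎

We now work on the event of Section A.1 and write $\hat\eta=(\beta,\hat g)$. On this event $c\le S_n(t,\hat\eta)\le K$ and $|r_i|\le K$. The fitted hazard ratio
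$$
\vartheta(t,u)=e^{R_{\hat\eta}(u)-R_0(u)}\,S_n(t,\eta_0)/S_n(t,\hat\eta)
$$
lies in a BV class. It satisfies $Q_n(\vartheta-1)=0$ and
$$
P_n^1\log\vartheta=L_n(\hat\eta)-L_n(\eta_0)\ge L_n(\beta,g_0)-L_n(\eta_0)=O_p(n^{-1}).
$$
Following the averaging device in van de Geer (2000), put $F=\log\{(1+\vartheta)/2\}\ge\frac12\log\vartheta$. Lemma 2 gives
$$
\tfrac12P_n^1\log\vartheta\le P_n^1F-Q_n(e^F-1)\le-Q\psi(F)+O_p(1)\,\delta_n(\|\vartheta-1\|+\delta_n).
$$
Since $Q\psi(F)\ge c\|\vartheta-1\|^2$,
$$
\|\vartheta-1\|=O_p(\delta_n),\qquad L_n(\hat\eta)-L_n(\beta,g_0)=O_p(\delta_n^2).\tag{10}
$$

Write $\vartheta=\exp\{b^\top x/\sqrt n+\sum_{j=0}^pf_j(z_j)\}$. For $j\ge1$ take $f_j=\hat g_j-g_{0,j}$ plus a bounded constant, chosen so that $\int(e^{f_j}-1)q_j=0$.

The $(Y,Z)$-marginal of $Q$ is comparable to the product of its normalized marginals. Integrating out all coordinates but one under that product gives $\|e^{f_j}-1\|=O_p(\delta_n)$, first for $j=0$ and then for $j\ge1$. This proves Proposition 1(ii).

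Let $u_{n,j}=\sqrt n\max\{-1,\min(f_j,1)\}$ and $V_{n,j}(s)=\int_0^su_{n,j}q_j$. We have $|e^{f_j}-1-u_{n,j}/\sqrt n|\le K(e^{f_j}-1)^2$. Hence
$$
\|u_{n,j}\|=O_p(n^{1/6})\quad(j\ge0),\qquad V_{n,j}(1)=O_p(n^{-1/6})\quad(j\ge1).\tag{11}
$$
Expanding the product also gives $Q|\sqrt n(\vartheta-1)-b^\top X-\sum_ju_{n,j}|=O_p(n^{-1/6})$.

Define $\rho_n(F)=\sqrt n\{P_n^1F-Q_n(F\vartheta)\}$. It vanishes on functions of time, and it equals $n^{-1/2}\sum_ir_iF(U_i)$ on functions of $u$. By Lemma 2, uniformly over a BV class,
$$
\rho_n(F)=W_n(F)-\Big\langle F,\ b^\top X+\sum_{j=0}^pu_{n,j}\Big\rangle+O_p(n^{-1/6}).\tag{12}
$$

Put $D_{n,j}(s)=\rho_n(\mathbf 1\{z_j\le s\})$ and $w_{n,j}(s)=W_n(\mathbf 1\{z_j\le s\})$. Define $v_{n,j}$ from $V_n$ as in (2), and $H_{n,j}$ from $D_{n,j}$ as in (3). Then, uniformly in $s$,
$$
\begin{aligned}
D_{n,j}(s)&=w_{n,j}(s)-V_{n,j}(s)-\int_0^sv_{n,j}q_j+O_p(n^{-1/6}),\\
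\Psi_n(b)&=W_n(X)-Q(XX^\top)b-\sum_{j=0}^p\int m_j\,dV_{n,j}+O_p(n^{-1/6}).
\end{aligned}\tag{13}
$$

By Donsker's theorem, $w_n$, $W_n(X)$ and $\Gamma_n=W_n(X-h)$ converge jointly in law to $w$, $W(X)$ and $\Gamma$. Indicators of intervals have polynomial bracketing numbers. So for $l\ge\delta_n$, the maximal inequality bounds the expected largest increment of $w_{n,j}$ over lengths at most $l$ by $K\{l\log(e/l)\}^{1/2}$. Summing over dyadic $l$ gives
$$
|w_{n,j}(s)-w_{n,j}(t)|\le O_p(1)\,\omega_n(|s-t|),\qquad \omega_n(l)=\omega(l\vee\delta_n).\tag{14}
$$

Let $\mathcal E_n(A)$ be the set of samples on which the bounds of Section A.1, and (11), (13) and (14), hold with constant $A$ for all $|b|\le B$. Then $\liminf_nP\{\mathcal E_n(A)\}\to1$ as $A\to\infty$.

### A.3 A Marshall-type inequality

The next lemma is a version, for moduli of continuity, of the inequalities of Marshall (1970) and of Dümbgen, Rufibach and Wellner (2007). Yang and Barber (2019) have a related contraction result for isotonic regression.

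**Lemma 3.** *On $\mathcal E_n(A)$, suppose that $G=D_{n,j}+V_{n,j}$ satisfies $|G(s)-G(t)|\le N\omega_n(|s-t|)$ for all $s,t$, where $N\ge1$. Then $|V_{n,j}(s)-V_{n,j}(t)|\le KN\omega_n(|s-t|)$, where $K$ does not depend on $N$.*

*Proof.* The case $j=0$ is trivial, because $D_{n,0}=0$. For $j\ge1$ we drop the indices. After changing the signs of $f$, $u$ and $D$, we may take $\sigma_j=1$.

Let $\mathcal K$ consist of $z_j^-$, $z_j^+$ and the knots between them. By (8), $H\ge0$. On $\mathcal K$ we have $|D|\le Kn^{-1/2}$, and in order 2 also $H\le Kn^{-3/2}$. At $z_j^\pm$ this follows from Step 3 and $D(1)=H(1)=0$. At a knot $s$ in order 1, $D(s-)=0$. At a knot in order 2, $H(s)=0$, so $D$ weakly changes sign at $s$. In both cases the jump of $D$ is at most $Kn^{-1/2}$.

The conclusion therefore holds between any two points of $\mathcal K$. Outside $[z_j^-,z_j^+]$ we have $\int|u|\le Kn^{-1/2}$. It remains to show that
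$$
\int_{A'}|u|\le KN\omega_n(|A'|)\tag{15}
$$
for each subinterval $A'$ of a gap $(s_0,s_1)$ of $\mathcal K$. This is trivial if $|A'|\le1/n$.

*Order 1.* On the gap, $u$ is nonincreasing. Since $D\ge0$,
$$
\int_{s_0}^{s_0+l}uq\le G(s_0+l)-G(s_0)+D(s_0)\le KN\omega_n(l).
$$
By monotonicity, this proves (15) on the part where $u\ge0$. The same argument from $s_1$ handles the part where $u\le0$.

*Order 2.* On the gap, $f$ is concave. Let $(t_0,t_1)$ be the part where $f>0$. If this is empty, let $t_0=t_1$ be a maximizer of $f$ on $[s_0,s_1]$.

On $(s_0,t_0)$, $u\le0$ and $|u|$ is nonincreasing. For $1/n\le l\le t_0-s_0$,
$$
Kn^{-3/2}\ge H(s_0)-H(s_0+l)=\int_{s_0}^{s_0+l}D\ \ge\ \int_{s_0}^{s_0+l}\!\!\int_{s_0}^s|u|q\,ds-KNl\omega_n(l).
$$
The double integral is at least $cl\int_{s_0}^{s_0+l}|u|$. This proves (15) on $(s_0,t_0)$. The interval $(t_1,s_1)$ is symmetric.

For the middle part put $L=t_1-t_0$ and $u^*=\sup_{(t_0,t_1)}u$. We claim that $u^*L\le KN\omega_n(L)$. If $t_0-s_0\ge L$, concavity gives $|u(t_0-y)|\ge u^*y/L$ for $0\le y\le L$, and the claim follows from (15) on $(t_0-L,t_0)$. The case $s_1-t_1\ge L$ is the same.

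Otherwise the gap has length at most $3L$. The bounds on $V(s_1)-V(s_0)$ and on the two outer parts give $\int_{t_0}^{t_1}u\le KN\omega_n(L)$. This integral is at least $u^*L/2$, because $u$ is concave on $(t_0,t_1)$. The claim follows. Since $\omega_n(l)/l$ is nonincreasing, the claim implies (15) on $(t_0,t_1)$. ∎

### A.4 Stability of the limit system

Fix $\nu'>2$ with $1/\nu+1/\nu'>1$. For continuous $V$, Young's (1936) inequality states that
$$
\Big|\int\phi\,dV\Big|\le K\{\|\phi\|_\infty+\operatorname{var}_\nu(\phi)\}\operatorname{var}_{\nu'}(V),\tag{16}
$$
where $\operatorname{var}_\nu$ denotes $\nu$-variation. Uniform convergence with a common modulus $K\omega$ implies convergence in $\nu'$-variation.

Piecewise linear approximation therefore justifies Fubini's theorem in (2), and shows that $\int h_j\,dw_j=W(h_j)$ almost surely. With the normal equations, (4) becomes
$$
\Psi(b)=W(X)-Q(XX^\top)b-\sum_{j=0}^p\int m_j\,dV_j .\tag{17}
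$$

The conditions (L2)–(L3) are modelled on the characterizations in Groeneboom, Jongbloed and Wellner (2001) and Chen and Wellner (2016). The functions $u_j$ need not be square integrable. The next lemma, which is deterministic, shows that differences of solutions are.

**Lemma 4.** *Let $V$ and $\tilde V$ solve the limit system with data $(w,W(X),b)$ and $(\tilde w,\tilde W(X),\tilde b)$, and let $\Psi$ and $\tilde\Psi$ be given by (17). Suppose that, for some $\zeta\in L_2(Q)$,*
$$
w_j(s)-\tilde w_j(s)=\langle\mathbf 1\{z_j\le s\},\zeta\rangle,\qquad W(X)-\tilde W(X)=\langle X,\zeta\rangle .
$$
*Then $d(V_j-\tilde V_j)=e_jq_j\,ds$ with $e_j\in L_2$. The function $e=(b-\tilde b)^\top X+\sum_je_j$ satisfies*
$$
\Psi-\tilde\Psi=\langle X,\zeta-e\rangle,\qquad \|e\|^2\le\langle e,\zeta\rangle-(b-\tilde b)^\top(\Psi-\tilde\Psi).\tag{18}
$$

*Proof.* Put $y_j=\Pi_j\zeta-(v_j-\tilde v_j)$, which is in $L_2$ by (16). Fix a flat interval $J=(s_0,s_1)$ of $g_{0,j}$ and set $e_j=u_j-\tilde u_j$ on $J$. We first show that
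$$
e_j\in L_2(J),\qquad\int_Je_j(e_j-y_j)q_j\le0.\tag{19}
$$

Take $\sigma_j=1$, and let $\bar s$ be the distance from $s$ to the boundary of $J$. The function $u_j$ changes sign at most twice, and $V_j\in\mathcal B$. So $\int_{A'}|u_j|\le K\omega(|A'|)$ for intervals $A'\subset J$. By monotonicity or convexity, $|u_j(s)|\le K\omega(\bar s)/\bar s$, and in order 2 also $|u_j'(s)|\le K\omega(\bar s)/\bar s^2$. The same bounds hold for $\tilde u_j$.

The function $E=D_j-\tilde D_j$ satisfies $E'=(y_j-e_j)q_j$ on $J$ and $|E|\le K\omega(\bar s)$. For $0<\epsilon\le1/2$ let $\varphi(s)=\{(s-s_0)(s_1-s)\}^\epsilon$. Then
$$
|\varphi'|\le K\epsilon\varphi/\bar s,\qquad|\varphi''|\le K\epsilon\varphi/\bar s^2,\qquad\int_J\varphi e_j^2<\infty .
$$
The boundary terms in the following integrations by parts are $O\{\bar s^{\epsilon-1}\omega(\bar s)^2\}$, and so they vanish.

In order 1, (L2) and (L3) give $E\,de_j=-H_j\,d\tilde u_j-\tilde H_j\,du_j\le0$. Hence
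$$
\int_J\varphi e_j(e_j-y_j)q_j=-\int_J\varphi e_jE'\le\int_J\varphi'e_jE.
$$
In order 2, put $F=\tilde H_j-H_j$, so that $F'=E$. Now $F\,de_j'=\tilde H_j\,du_j'+H_j\,d\tilde u_j'\ge0$. Hence
$$
\int_J\varphi e_j(e_j-y_j)q_j=-\int_J\varphi e_jF''\le\int_Je_j(2\varphi'E+\varphi''F).
$$

Hardy's inequality states that
$$
\int_0^lx^{a-2}\phi^2\le\frac4{(1-a)^{2}}\int_0^lx^a\phi'^2\qquad(a<1,\ \phi(0)=0).
$$
Apply it on each half of $J$, with $a=\epsilon$ and $a=\epsilon-2$. It bounds $\int\varphi E^2/\bar s^2$ and $\int\varphi F^2/\bar s^4$ by $K\int\varphi(e_j-y_j)^2$. In both orders we obtain
$$
\int_J\varphi e_j(e_j-y_j)q_j\le K\epsilon\int_J\varphi(e_j^2+y_j^2)q_j,
$$
where $K$ does not depend on $\epsilon$. For small $\epsilon$ this bounds $\int_J\varphi e_j^2q_j$ uniformly. Letting $\epsilon\downarrow0$ proves (19).

Outside the flat intervals set $e_j=y_j$, and set $e_0=y_0$. By (19), $\|e_j\|\le\|y_j\|$ and $\langle e_j,y_j-e_j\rangle\ge0$.

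The function $D_j-\tilde D_j$ vanishes outside the flat intervals, so it equals $\int_0^s(y_j-e_j)q_j$ everywhere. By (2), $d(V_j-\tilde V_j)=e_jq_j\,ds$, and therefore $y_j-e_j=\Pi_j(\zeta-e)$. Thus $\langle e_j,\zeta-e\rangle\ge0$ for every $j$. Summing over $j$ and using (17) gives (18). ∎

Take $\zeta=0$. If $b=\tilde b$, then $e=0$. By Assumption 3 each $e_j$ is constant, and by (L1) each is zero. So solutions are unique.

For general $b$ and $\tilde b$, (18) gives $\|e\|\le K|b-\tilde b|$. Also $\|e\|^2\ge(b-\tilde b)^\top I(b-\tilde b)$, by the definition of $I$. Consequently
$$
|\Psi(b)-\Psi(\tilde b)|\le K|b-\tilde b|,\qquad(b-\tilde b)^\top\{\Psi(b)-\Psi(\tilde b)\}\le-(b-\tilde b)^\top I(b-\tilde b).\tag{20}
$$

### A.5 Proof of Theorem 1

We first argue deterministically. Take samples in $\mathcal E_n(A)$ along a subsequence. Suppose that $w_n\to w$ uniformly, that $W_n(X)\to W(X)$, and that $b_n\to b$ with $|b_n|\le B$. Put $N_n=1+\max_j\|v_{n,j}\|_\infty$.

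*Step 1: compactness.* By (13), (14) and Lemma 3, $V_{n,j}/N_n$ has modulus $K\omega_n$. Its linear interpolant on $\lceil n^{1/3}\rceil$ equal cells has modulus $K\omega$.

The difference between the two has supremum at most $K\omega(\delta_n)$. By (11), its total variation is at most $Kn^{1/6}$. The $\nu'$th power of its $\nu'$-variation is therefore at most $K\omega(\delta_n)^{\nu'-1}n^{1/6}$, which tends to zero.

Along a further subsequence, $V_n/N_n$ thus converges in $\nu'$-variation to some $V\in\mathcal B^{p+1}$, and $1/N_n\to\theta\in[0,1]$. By (16) and (13), $v_n/N_n$, $D_n/N_n$ and $H_n/N_n$ converge uniformly. Their limits are the functions (2)–(3) built from $V$ and the data $(\theta w,\theta b)$.

*Step 2: the limit solves the system.* Condition (L1) follows from $D_{n,0}=0$ and (11). By (8), $H_j\ge0$, and $D_j=H_j=0$ at $0$ and $1$.

Suppose that $H_j(s)>0$. For large $n$, $\hat g_j$ has no knot in a fixed neighbourhood of $s$, so it is flat there. Since $f_j\to0$ in measure, $g_{0,j}$ is flat there too. Thus $H_j=0$ outside the flat intervals. In order 2, $D_j$ also vanishes at these points, because the interior ones minimize $H_j$. This proves (L2).

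On a flat interval, $f_j$ has the prescribed shape and tends to zero in measure, hence locally uniformly. On compact subintervals we therefore have $u_{n,j}=\sqrt nf_j$ for large $n$. These functions change sign at most twice, so $u_{n,j}/N_n$ is locally bounded in $L_1$. By its shape it is locally uniformly bounded. Helly's selection theorem gives a limit $u_j$ with the same shape, and $dV_j=u_jq_j\,ds$. Near a point where $H_j>0$, the $u_{n,j}$ are eventually flat, and so is $u_j$. This proves (L3).

*Step 3: boundedness.* If $\theta=0$, then $V$ solves the system with zero data and $\max_j\|v_j\|_\infty=1$. This contradicts uniqueness. Hence $N_n$ is bounded, and $V/\theta$ solves the system with data $(w,b)$.

By uniqueness, $V_n$ converges to this solution along the original subsequence, and $D_n$ converges uniformly. By (13), (16) and (17), $\Psi_n(b_n)\to\Psi(b)$. Since $b_n$ was arbitrary, $\Psi_n\to\Psi$ uniformly on $|b|\le B$.

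A diagonal argument shows that the solution is continuous in the data on the closed set of limits that arise from $\mathcal E_n(A)$. In particular it is a measurable function of the data.

*Step 4: convergence in law.* By the almost sure representation theorem (van der Vaart and Wellner, 1996, Theorem 1.10.4), we may assume that $(w_n,W_n(X),\Gamma_n)$ converges almost surely.

The system is solvable for all $|b|\le B$ on $\limsup_n\mathcal E_n(A)$. The probability of this event tends to one as $A\to\infty$. So the system is almost surely solvable at every $b$, and $\Psi_n\to\Psi$ locally uniformly in probability. By (20), $\Psi$ has a unique zero $\hat b$.

Suppose that $|\hat b_n-\hat b|>\epsilon$, and let $a$ be the unit vector along $\hat b_n-\hat b$. Concavity of $\ell_n$ and (20) give
$$
a^\top\Psi_n(\hat b_n)\le a^\top\Psi_n(\hat b+\epsilon a)\le-c\epsilon+o_p(1).
$$
Since $\Psi_n(\hat b_n)=o_p(1)$, we conclude that $\hat b_n\to\hat b$ in probability. Finally,
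$$
\mathrm{LR}_n=2\int_0^1\hat b_n^\top\Psi_n(t\hat b_n)\,dt+o_p(1).
$$
The convergence holds jointly with $\Gamma_n\to\Gamma$. ∎

### A.6 Proof of Theorem 2

The function $D_j$ vanishes outside the flat intervals $J$. The partial sums of $\sum_JD_j\mathbf 1_J$ converge uniformly with a common modulus $K\omega$. By (16),
$$
\hat b=I^{-1}\Gamma+\sum_{j=1}^p\sum_J\int_JI^{-1}h_j\,dD_j .\tag{21}
$$
Since $D_j=H_j=0$ at the endpoints of $J$, flat functions integrate to zero against $dD_j$ on $J$. Changing a function of finite $\nu$-variation to a flat function on a null set does not affect the integral, because the Riemann sums can avoid that set. This proves sufficiency in (i).

For the rest of (i), let $\mathcal H$ be the kernel of $\Pi_0$, on which $W$ is isonormal. We use the Gaussian Poincaré inequality in the following form (see Bogachev, 1998, Chapters 4 and 5). Suppose that a measurable function $F$ satisfies $|F(W+\zeta)-F(W)|\le L\|\zeta\|$ almost surely for each $\zeta\in\mathcal H$. Then $F$ is square integrable, and its Wiener chaos components satisfy $\sum_{m\ge1}m\,\mathbb EF_m^2\le L^2$. Hence $\operatorname{var}F\le L^2$. Equality forces $F=\mathbb EF+W(k')$ for some $k'\in\mathcal H$ with $\|k'\|=L$.

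Take $a\neq0$, $F=a^\top\hat b$ and $k=a^\top I^{-1}(X-h)$, so that $\|k\|^2=a^\top I^{-1}a$. By the Cameron–Martin theorem, the system with data $W+\zeta$ is almost surely solvable. Apply Lemma 4 at the two zeros of the scores. It gives $\|e\|\le\|\zeta\|$. Since $k$ is orthogonal to additive functions,
$$
F(W+\zeta)-F(W)=\langle k,e\rangle .
$$
The variance bound follows with $L=\|k\|$.

Suppose that equality holds, and take $\zeta=tk'$ with $t$ an integer. Then $\langle k,e\rangle=t\|k\|^2$ and $\|e\|\le|t|\|k\|$, so $e=tk$. Since $I$ is non-singular, the decomposition of $e$ is unique up to constants. Thus $e_j=-t\,a^\top I^{-1}h_j$ plus a constant.

On a flat interval, $u_j-t\,a^\top I^{-1}h_j$ therefore agrees almost everywhere with a function of the prescribed shape, for every integer $t$. Here $u_j$ belongs to the unshifted solution. Divide by $|t|$ and let $t\to\pm\infty$. The distributional derivative of order $\gamma_j$ of $a^\top I^{-1}h_j$ is then both nonnegative and nonpositive on the interval. This proves (i).

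Part (ii) follows by applying (i) to all $a$. Under (E) we have $\Psi(b)=\Gamma-Ib$, and the joint convergence in Section A.5 gives (5).

For (iii), integrate by parts on $J$. In order 1, $\int_Jh_j\,dD_j=-\int_JH_j\,\sigma_jdh_j\le0$. In order 2, it equals $-\int_JH_j\,\sigma_jdh_j'\le0$; the boundary terms vanish because $h_j'=O(1/\bar s)$ and $H_j=o(\bar s)$.

By (21), $\hat b\le\Gamma/I$. By (i), $\operatorname{var}\hat b<1/I$. So the two variables differ with positive probability, and $\mathbb E\hat b<0$. A normal variable with variance below $1/I$ has a lighter left tail than $\Gamma/I$. Hence $\hat b$ is not normal. ∎

### A.7 Proof of Theorem 3

Use the design of Remark 1 with $X=\phi(Z)+\xi$, where $\phi$ lies in the Hölder space $C^\alpha[0,1]$. Fill $[0,1)$ with consecutive intervals $J_1,J_1',J_2,J_2',\dots$ of lengths
$$
|J_k|=|J_k'|=l_k\propto\frac1{k\log^2(k+1)}.
$$
Let $g_0$ be continuous, with slope $0$ on $J_k$ and slope $1$ on $J_k'$, and fit it as increasing. Then $m_1=\phi$, and all the stated regularity conditions hold.

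The residuals at $b=0$ do not involve $X$, and their maximum is $O_p(1)$. So $\Psi_n(0)=\rho_n(\phi)+O_p(1)$, where the random linear functional $\rho_n$ does not depend on the choice of $\phi$.

Suppose that $\hat b_n=O_p(1)$ for every $\phi$. Since $\Psi_n$ is Lipschitz, $\rho_n(\phi)=O_p(1)$ for every $\phi$. Apply the Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6) to the maps $\rho_n$ from $C^\alpha$ into the random variables with convergence in probability. It shows that $\rho_n(\phi)$ is tight uniformly in $n$ and over bounded sets of $\phi$.

Let $\phi_m$ rise linearly from $0$ to $l_k^\alpha$ on $J_k$ and fall back to $0$ on $J_k'$, for $k\le m$. Let it vanish elsewhere. These functions are bounded in $C^\alpha$. Section A.5, applied with $X=\xi$, gives
$$
-\rho_n(\phi_m)=\int D_{n,1}\phi_m'\ \xrightarrow{d}\ \sum_{k\le m}l_k^{\alpha-1}\int_{J_k}D_1 .
$$
It suffices to show that this sum tends to infinity almost surely as $m\to\infty$.

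Use $\int_0^sq_1$ as the time scale. On $J_k$, $V_1$ is then convex, $D_1\ge0$, and $D_1$ vanishes at the endpoints. Hence $D_1$ is at least the positive part of $D_1+V_1$ minus its chord.

By (2), this difference is $B_k+\varrho_k$. Here the $B_k$ are the independent bridges over $J_k$ of the Brownian motion $W^\circ(\mathbf 1\{z_1\le s\})$. The remainder $\varrho_k$ has two parts. The part from $v_1$ is at most $K\|v_1\|_\infty l_k$. The part from $W^\circ(\Pi_0\mathbf 1\{z_1\le s\})$ has standard deviation at most $Kl_k$. Therefore $\sum_kl_k^{\alpha-1}\int_{J_k}|\varrho_k|<\infty$ almost surely.

By scaling, $\int_{J_k}(B_k)_+\ge cl_k^{3/2}\chi_k$, where the $\chi_k$ are positive, independent and identically distributed. Since $\sum_kl_k^{\alpha+1/2}=\infty$, the sum diverges. This is a contradiction. ∎

### A.8 Proof of Theorem 4

When $h_1,\dots,h_p$ are bounded, $h_0=\Pi_0(X-\sum_{j\ge1}h_j)$ has bounded variation. So (12) applies to $X-h$ and gives
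$$
\Psi_n(b)=\Gamma_n-Ib+\sum_{j=1}^p\rho_n(h_j)+o_p(1).\tag{22}
$$
By the argument in Step 4 of Section A.5, it suffices to prove that $\rho_n(h_j)=o_p(1)$.

Let $\epsilon_n=n^{-1/(2+\alpha_0)}$, and let $\tilde O_p$ hide powers of $\log n$. We first show that
$$
\|\vartheta-1\|=\tilde O_p(\epsilon_n),\qquad L_n(\hat\eta)-L_n(\beta,g_0)=\tilde O_p(\epsilon_n^2).\tag{23}
$$
If $\alpha_0=1$, this is (10).

Otherwise, replace each $\hat g_j$ by $\tilde g_j=\max(\hat g_j,-\log n)$. This changes $e^{\hat g}$ by $O(1/n)$ and lowers $L_n$ by at most $K/n$. Put $f=R_{(\beta,\tilde g)}-R_0-a$, with $a$ chosen so that $Pf=0$. Then $|f|\le K\log n$.

Each $\tilde g_j$ is convex or concave on an interval and constant outside it. Convex functions bounded by $L$ on a subinterval of $[0,1]$ have $L_2$ bracketing entropy at most $K(L/\epsilon)^{1/2}$ (Doss and Wellner, 2016). After the endpoints are discretized, (9) therefore applies to the present classes with exponent $1/2$, up to logarithms.

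As in (6), with all subjects retained,
$$
\begin{aligned}
L_n(\beta,\tilde g)-L_n(\eta_0)\le{}&P_n\big[f\{\Delta-e^{R_0}\hat\Lambda(Y;\eta_0)\}\big]\\
&-c\log\Big[1+c\inf_{|a'|\le\|f\|_\infty}P_n\{\mathbf 1(Y=1)\psi(f-a')\}\Big].
\end{aligned}
$$
We have $\sup|\hat\Lambda(\cdot;\eta_0)-\Lambda_0|=O_p(n^{-1/2})$. So the first term is $P_n\{fM(1)\}+O_p(n^{-1/2})P_n|f|$, which is $\tilde O_p\{\epsilon_n(\|f\|+\epsilon_n)\}$.

On the relevant range, $\psi(x)\ge cx^2/\log n$. By (9), the subtracted term is thus at least $\|f\|^2/\log^Kn-\tilde O_p(\epsilon_n^2)$. The left side is at least $-O_p(1/n)$. Hence $\|f\|=\tilde O_p(\epsilon_n)$, and the second part of (23) follows.

The constant $a$ is bounded, because $\tilde g$ is bounded on $[1/4,3/4]^p$. So $f$ is bounded above, and $\|e^f-1\|$ and $P_n|e^f-1|$ are $\tilde O_p(\epsilon_n)$. This gives $S_n(t,\hat\eta)/S_n(t,\eta_0)=e^a+\tilde O_p(\epsilon_n)$ uniformly in $t$, and the first part of (23) follows.

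We now perturb around the true function and smooth, as Söhl (2015) does for the Grenander estimator. Subjects with fitted value $-\infty$ are censored and have zero residual. Deleting them leaves $L_n(\hat\eta)$ unchanged and does not decrease $L_n(\beta,g_0)$. On the remaining sample, $\rho_n(\hat g)=0$, since $\hat g$ may be rescaled. Concavity then gives
$$
\sum_j\rho_n(g_{0,j})\ge-\sqrt n\{L_n(\hat\eta)-L_n(\beta,g_0)\}.
$$
Each summand is nonpositive by (8), so each is $\tilde O_p(\sqrt n\epsilon_n^2)$.

If $\|\phi^{(\gamma_j)}\|_\infty\le c$, both $g_{0,j}\pm\phi$ have the prescribed shape. By (8) and scaling,
$$
|\rho_n(\phi)|\le\tilde O_p(\sqrt n\epsilon_n^2)\,\|\phi^{(\gamma_j)}\|_\infty .
$$

For a deterministic function $\chi(z)$, write
$$
\rho_n(\chi)=\sqrt n(P_n^1-Q_n)\chi-\sqrt n\,Q_n\{\chi(\vartheta-1)\}.\tag{24}
$$
The first term is a Cox score martingale with variance at most $\|\chi\|^2$. By Lemma 2 and (23), the second is $\tilde O_p(\sqrt n\epsilon_n)\|\chi\|_\infty$.

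Let $\alpha\le\gamma_j$ be the Hölder order of $h_j$. Smoothing at bandwidth $l$ gives $\phi$ with $\|h_j-\phi\|_\infty\le Kl^\alpha$ and $\|\phi^{(\gamma_j)}\|_\infty\le Kl^{\alpha-\gamma_j}$. With $l=\epsilon_n^{1/\gamma_j}$ we obtain
$$
\rho_n(h_j)=\tilde O_p\big(\sqrt n\,\epsilon_n^{1+\alpha/\gamma_j}\big),
$$
which is $o_p(1)$ under (a) and (b). ∎

### A.9 Proof of Theorem 5

Let $m=\lceil n^{2/5}\rceil$, and let $\bar h$ be the $L_2(Q)$ projection of $X$ on the additive step functions with $m$ bins. Each $h_j$ has finite $2$-variation, so $\|\bar h-h\|\le Km^{-1/2}$. By Assumption 3, the norm of an additive function is equivalent to the sum of the norms of its components, once those with $j\ge1$ are centred.

Consider the bin indicators multiplied by $\sqrt m$. Their Gram matrices under $P_n^1$ and $Q$ differ by $O_p(m/\sqrt n)=o_p(1)$ in Frobenius norm. Their $P_n^1$ inner products with $X-\bar h$ are centred and have total variance $O(m/n)$. Hence $\|\hat h-\bar h\|=O_p(\sqrt{m/n})$ and $P_n^1|\hat h-h|^2=o_p(1)$. It follows that $\hat I\to I$.

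Apply (24) to the components with $j\geq1$ of $\bar h-h$ and of $\hat h-\bar h$. For $\bar h-h$, the first term is $O_p(m^{-1/2})$. For $\hat h-\bar h$, expansion in the bin basis bounds it by $O_p(\sqrt m)\|\hat h-\bar h\|=O_p(m/\sqrt n)$.

For the second term, Lemma 2 and (10) give $Q_n(\vartheta-1)^2=O_p(\delta_n^2)$. Also $Q_n\chi^2\le KP_n\chi^2$, and all bin counts are $O_p(n/m)$ uniformly. By the Cauchy–Schwarz inequality, the second term is
$$
O_p\big\{n^{1/6}\big(m^{-1/2}+\sqrt{m/n}\big)\big\}=o_p(1).
$$
Thus $\rho_n(\hat h_j-h_j)=o_p(1)$ uniformly in $|b|\le B$.

Finally, $\hat b_n=O_p(1)$ and $\Psi_n(\hat b_n)=o_p(1)$. At $b=\hat b_n$, (22) gives $\sum_j\rho_n(h_j)=I\hat b_n-\Gamma_n+o_p(1)$. Therefore
$$
\sqrt n(\tilde\beta-\beta_0)=\hat b_n-\hat I^{-1}\sum_{j=1}^p\rho_n(\hat h_j)=I^{-1}\Gamma_n+o_p(1).\qquad∎
$$
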